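\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\epsilon}

\begin{document}
\title{A Greedy Protocol for Sequential Asymptotic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In the herding model, agents guess a binary state one after another, each knowing a private signal and all earlier guesses. Cheng, Hann-Caruthers and Tamuz proved that, even with bounded signals, cooperative agents can drive their error probability to zero without randomizing.

We give a simpler proof. An agent follows her signal if the history she sees is the most likely one, and otherwise chooses the state that the history favors. The analysis consists of two short inductions, uses no concentration inequality or limit theorem, and recovers the original error bound. A variant makes the error probability of the $n$th agent $O(1/n)$.
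\end{abstract}

\section{Introduction}

A person who imitates others benefits from what they know, but hides what she knows from those who come later. Sequential learning models isolate this effect. Agents $1,2,\ldots$ take turns guessing an unknown state $\theta\in\{0,1\}$, using a noisy private signal and the guesses made so far. If they are selfish and the signals are bounded, then with positive probability they settle on the wrong guess forever~\cite{banerjee,bhw,smith}. Hence there is no \emph{asymptotic learning}: the error probability of the $n$th agent does not vanish.

Cooperative agents who can toss coins have an easy remedy, which is for agent $n$ to follow her signal with probability $1/n$~\cite{acemoglu,peres}. Cheng, Hann-Caruthers and Tamuz showed that the coins are unnecessary.

\begin{theorem}[\cite{cht}]
\label{thm:main}
In the model of Section~\ref{sec:model}, asymptotic learning occurs under some deterministic protocol.
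\end{theorem}

We prove this theorem with the following rule.
\begin{quote}
\emph{If you see the most likely history of actions, follow your signal. Otherwise, choose the state that best explains the history you see.}
\end{quote}

An agent can err because she follows her signal, or because the history misleads her. The point of the proof is that one number controls both errors, namely the probability of the most likely history. It bounds the first error by the definition of the rule. A power of it bounds the second, because under \emph{any} deterministic protocol a history can become unlikely only by disclosing many signals. And it is $O(1/n)$, because each agent cuts the most likely history in two.

\subsection{Related Work}

The closest work is~\cite{cht}, whose proof is the simplest earlier one that we know. It places the agents on a binary tree and uses the signals revealed so far as the address of the next revealing agent. The other agents compare an empirical mean with a threshold. The analysis bounds the probability of reaching a node, observes that the adaptively selected signals are i.i.d., and applies the Chernoff--Hoeffding inequality. We keep two ideas from that paper: each agent reveals her signal on just one history, and the error is divided into the two cases above. We dispense with the arrangement of agents in levels, the addresses, the extraction of an i.i.d.\ sample and the concentration bound. The only outside tool we need is the inequality of arithmetic and geometric means (AM--GM). The price is computational: our $n$th agent compares $n$ histories, whereas theirs reads $O(\log n)$ actions.

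Repeatedly splitting the most likely outcome is Tunstall's algorithm from source coding~\cite{tunstall}, and Lemma~\ref{lem:mass} is the standard balance property of that algorithm. Lemma~\ref{lem:guess} combines a Kraft-type inequality with the classical bound on testing error by geometric means of likelihoods, associated with Bhattacharyya~\cite{bhattacharyya}. Our contribution is to see that these two facts together give Theorem~\ref{thm:main}. Both are proved in full below.

Peres, R\'acz, Sly and Stuhl~\cite{peres} also work with fractional powers of likelihoods. They show that the optimal error has order $1/n$ when signals are symmetric and revealing agents are chosen by independent coins. Drakopoulos, Ozdaglar and Tsitsiklis~\cite{dot} give a randomized protocol in which each agent sees only two predecessors. Recently, Sugano~\cite{sugano} and, for symmetric binary signals, Chen~\cite{chen} constructed deterministic observation networks on which selfish agents learn. Pure equilibria on these networks are deterministic protocols, but the problem solved there is harder and the proofs are much longer.

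\section{Model}
\label{sec:model}

We use the model of~\cite{cht}. The state $\theta\in\{0,1\}$ is drawn from an arbitrary prior. Given $\theta$, the signals $s_1,s_2,\ldots\in\{0,1\}$ are independent with law $D_\theta$, where $D_\theta(1)=q_\theta$ and $D_\theta(0)=1-q_\theta$. The parameters $0<q_0<q_1<1$ are known to everyone. Throughout, $\eps>0$ is any number such that
\begin{equation}
\label{eq:eps}
\eps<q_0<q_1<1-\eps \qquad\text{and}\qquad q_1-q_0>2\eps.
\end{equation}

Agent $n$ sees the \emph{history} $h=(a_1,\ldots,a_{n-1})$ of earlier actions and her own signal, and takes the action $a_n=f_n(h,s_n)\in\{0,1\}$. The sequence of functions $f_1,f_2,\ldots$ is a \emph{deterministic protocol}.

\begin{definition}[Asymptotic Learning]
A protocol achieves asymptotic learning if $p_n=\Pr[a_n=\theta]$ tends to $1$ as $n\to\infty$.
\end{definition}

Let $H_n$ be the set of histories that agent $n$ can encounter, so that $H_1$ contains only the empty history. Write $P_\theta(h)$ for the probability of $h$ in state $\theta$. The \emph{mass} of $h$ and the largest mass in $H_n$ are
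\[
M(h)=P_0(h)+P_1(h), \qquad m_n=\max_{h\in H_n}M(h).
\]
The masses in $H_n$ sum to $2$. ``Most likely'' will mean ``of largest mass,'' so the prior plays no role.

\section{The Greedy Protocol}

Under any deterministic protocol, one of two things happens to each $h\in H_n$ when agent $n$ acts.

\medskip
\noindent{\bf Fact 1.} If her action at $h$ does not depend on her signal, then $h$ has one continuation in $H_{n+1}$. Its probability in state $\theta$ is $P_\theta(h)$.

\medskip
\noindent{\bf Fact 2.} Otherwise $h$ \emph{splits} into two continuations, one for each signal $s$. Their probabilities in state $\theta$ are $P_\theta(h)D_\theta(s)$, since $s_n$ is independent of the earlier actions given $\theta$.

\medskip
The greedy protocol splits only the most likely history. Suppose that $f_1,\ldots,f_{n-1}$ have been defined. They determine $H_n$ and the probabilities of its elements. Let $h_n$ be the lexicographically first history in $H_n$ of mass $m_n$, and set
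\[
f_n(h,s)=
\begin{cases}
s & \text{if } h=h_n,\\
1 & \text{if } h\neq h_n \text{ and } P_1(h)>P_0(h),\\
0 & \text{otherwise.}
\end{cases}
\]
Figure~\ref{fig:example} shows the first few steps.

\begin{figure}[h]
\centering
\begin{tabular}{c|llll}
$n$ & \multicolumn{4}{l}{histories in $H_n$, with their masses}\\
\hline
1 & \textbf{empty} (2) & & & \\
2 & \textbf{0} (1) & & 1 (1) & \\
3 & 00 (0.52) & 01 (0.48) & \textbf{11} (1) & \\
4 & \textbf{000} (0.52) & 010 (0.48) & 110 (0.48) & 111 (0.52)
\end{tabular}
\caption{The greedy protocol for $q_0=0.4$ and $q_1=0.6$. Agent $n$ follows her signal only at the history $h_n$, shown in bold.}
\label{fig:example}
\end{figure}

The next lemma implies Theorem~\ref{thm:main}. Its last assertion is the error bound of~\cite[Lemma 3.1]{cht}.

\begin{lemma}
\label{lem:main}
Under the greedy protocol, in either state, agent $n$ errs with probability at most
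\[
\frac{2}{\eps n}+\Big(\frac{2}{\eps n}\Big)^{\eps^2}.
\]
In particular, $p_n\ge 1-2n^{-\eps^2}$ for every $n$.
\end{lemma}

We first show that every history becomes unlikely, and then that this alone makes the history a reliable guide to the state.

\begin{lemma}
\label{lem:mass}
Under the greedy protocol, $m_n\le 2/(\eps n)$.
\end{lemma}
\begin{proof}
We claim that $H_n$ consists of $n$ histories, each of mass at least $\eps m_n$. This holds for $n=1$. Agent $n$ splits $h_n$ into two histories whose masses lie between $\eps m_n$ and $m_n$, and she leaves the other masses unchanged. Thus $m_{n+1}\le m_n$, and the claim passes to $n+1$. The total mass is $2$, so $n\eps m_n\le 2$.
\end{proof}

\begin{lemma}
\label{lem:guess}
Under any deterministic protocol, $\sum_{h\in H_n}\min\{P_0(h),P_1(h)\}\le m_n^{\eps^2}$.
\end{lemma}
\begin{proof}
Let $\gamma=(1-\eps^2)/2$. The weighted AM--GM inequality gives $y^{1-t}\le(1-t)y+t\le y+t$ for $y,t\in(0,1)$. Since $|D_1(s)-D_0(s)|>2\eps$, each signal $s$ therefore satisfies
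\[
\big(D_0(s)D_1(s)\big)^{\gamma}\le\sqrt{D_0(s)D_1(s)+\eps^2}\le\frac{D_0(s)+D_1(s)}{2}.
\]
Hence $\sum_s (D_0(s)D_1(s))^\gamma\le 1$. By Facts 1 and 2, the sum $\sum_{h\in H_n}(P_0(h)P_1(h))^\gamma$ cannot increase with $n$, and it equals $1$ for $n=1$. The smaller of $P_0(h)$ and $P_1(h)$ is at most $m_n$ and at most their geometric mean. As $\eps^2+2\gamma=1$, we obtain
\[
\sum_{h\in H_n}\min\{P_0(h),P_1(h)\}\le m_n^{\eps^2}\sum_{h\in H_n}\big(P_0(h)P_1(h)\big)^\gamma\le m_n^{\eps^2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix the state $\theta$. Agent $n$ can err at a history $h\ne h_n$ only if $P_\theta(h)\le P_{1-\theta}(h)$. By Lemma~\ref{lem:guess}, her error probability is thus at most
\begin{equation}
\label{eq:error}
P_\theta(h_n)+\sum_{h\in H_n}\min\{P_0(h),P_1(h)\}\le m_n+m_n^{\eps^2}.
\end{equation}
Lemma~\ref{lem:mass} now gives the first assertion, and with it Theorem~\ref{thm:main}.

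The second assertion is arithmetic. We may assume $n^{-\eps^2}\le 1/2$, since otherwise there is nothing to prove. By~\eqref{eq:eps} we have $\eps<1/4$, and $2/\eps\le e^{1/\eps}$ gives $(2/\eps)^{\eps^2}\le e^{\eps}<3/2$. So $x=m_n^{\eps^2}$ satisfies $x\le\frac32 n^{-\eps^2}\le\frac34$, and~\eqref{eq:error} is at most $x^{16}+x\le\frac43x\le 2n^{-\eps^2}$.
\end{proof}

\subsection{A Faster Variant}

The proof of Theorem~\ref{thm:main} is complete. Since Lemma~\ref{lem:guess} holds for every deterministic protocol, we are also free to split several histories at once. This attains without coins the order of error that~\cite{peres} attains with them.

\begin{proposition}
Some deterministic protocol has $1-p_n=O(1/n)$, with a constant depending only on $\eps$.
\end{proposition}
\begin{proof}
Let $\delta_n=\min\{1,2/(\eps^3n)\}$. List $H_n$ by decreasing mass, breaking ties lexicographically, and let $S_n$ be the shortest initial segment of total mass at least $2\delta_n$. Agent $n$ follows her signal on $S_n$, and elsewhere chooses the state with the larger $P_\theta(h)$ as before. The mass of $S_n$ is at most $2\delta_n+m_n$, so the argument for~\eqref{eq:error} gives
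\[
1-p_n\le 2\delta_n+m_n+m_n^{\eps^2}.
\]

To bound $m_n$, let $Z_n=\sum_{h\in H_n}M(h)^2$. Splitting $h$ divides its mass in proportions $t$ and $1-t$ with $\eps\le t\le 1-\eps$, which lowers this sum by $2t(1-t)M(h)^2\ge\eps M(h)^2$. The mass-weighted average of $M$ over $S_n$ is at least the one over $H_n$, which is $Z_n/2$. Hence $\sum_{h\in S_n}M(h)^2\ge\delta_nZ_n$, and $Z_{n+1}\le(1-\eps\delta_n)Z_n$. Since $Z_1=4$,
\[
m_n^2\le Z_n\le 4\exp\Big(-\eps\sum_{i<n}\delta_i\Big)=O\big(n^{-2/\eps^2}\big).
\]
All three terms in the error bound are therefore $O(1/n)$.
\end{proof}

The exponent cannot be improved when both states have positive prior probability. Summable errors would make $a_n$ converge to $\theta$ almost surely, by the Borel--Cantelli lemma, and with bounded signals no protocol achieves this~\cite[Theorem 1 and the remark after it]{dot}.

\end{document}
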